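# Chains of Parametrized Learning Automata: Global ε-Optimality in Time Polynomial in 1/ε for Games of Fixed Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— A module of parametrized learning automata is studied whose members form a chain tied to the origin at one end, each averaging its state linearly with its neighbors. In every common payoff game of a fixed size, a chain of ⌈1/ε⌉ members with constant parameters is shown to come within ε of the global optimum in a number of steps polynomial in 1/ε. The degree of the polynomial is proportional to the total number of actions. In contrast, the diffusion model of a module with a common state and constant noise needs time exp(Ω(1/ε)) on three player games, whatever the module size. In the same model, any n members coupled by symmetric linear averaging need an exponent of order 1/(nε) as ε tends to zero, and the chain attains this up to a factor O(ln n). The upper bound extends to gradient learners whose payoff approaches its supremum exponentially fast along a cone, including networks of stochastic units on a finite pattern set.**

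## I. Introduction

A team of learning automata (LA) with a common payoff climbs the gradient of its expected payoff and may stop at a local optimum [1]. Parametrized learning automata (PLA) [2] add a noise term that lets the team escape. They store and compare no payoffs, but they are slow. To distinguish optima that differ by ε, the noise variance must be of order ε, and a barrier then takes a time exponential in 1/ε to cross. The same obstacle governs Langevin optimization in general [3], [4].

Thathachar and Arvind [5] proposed modules of n automata as a remedy for slow learning. The members share one state and a fuser adds their updates, so that the sequential dynamics run n times faster. For PLA this leaves the exponential in place. The question is whether parallel operation can reduce the exponent itself.

This paper shows that it can, if the members keep separate states and are connected in a chain. Let the players have $r_1,\dots,r_N$ actions and let $m=\sum_i(r_i-1)$. The results are as follows.

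- With suitable constant parameters, the expected payoff per play of a chain of $n\ge2$ members is within ε of the global optimum at all instants after $\exp(O(m(1+\frac1{n\varepsilon})\ln n))$. For $n=\lceil1/\varepsilon\rceil$ this is $n^{O(m)}$.
- If the payoff is a sum over disjoint, unknown groups of players, each with a bounded total number of actions, the time is polynomial in both $N$ and $1/\varepsilon$.
- In the diffusion model with constant noise, every network of n PLA with symmetric linear averaging needs time at least $\frac{c}{n^2\varepsilon}\exp(\frac{c}{n\varepsilon})$ on some three player game. The module of [5] obeys this bound with $n=1$, whatever its size.

The chain works like a siphon. In the state space of a PLA, each action combination occupies a cone, and all the cones meet at the origin. A loop can therefore grow from the tied end into the best cone and draw the other members after it, one at a time.

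Algorithms that estimate and compare payoffs [6] avoid barriers altogether. Even exhaustive sampling is polynomial in 1/ε for a game of fixed size, with a much smaller degree than is obtained here. Comparison of objective values also underlies replica exchange [7], and the scheme of Kontoyiannis and Meyn [8], where choosing the best of n independent Langevin runs divides the exponent by n. The point here is that linear averaging of states suffices. Such averaging has been analyzed for strongly log-concave targets [9], which have no barriers.

The idea that weakly coupled copies can cross barriers goes back to Wright [10]. It reappears in replicated simulated annealing [11], for which the bounds in [12] remain exponential in a barrier height. A harmonically coupled chain is also a discretized path integral. The closest rigorous result in that direction is due to Crosson and Harrow [13], who prove that path integral Monte Carlo is exponentially faster than simulated annealing on the "spike" cost functions. Barriers logarithmic in the chain length occur in the polymer model of [14]. The present bound holds for every payoff table. Its proof combines the sliding move of reptation Monte Carlo [15] with the method of canonical paths [16]. Sliding is only a device of the proof and is not part of the algorithm.

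The algorithm is described and analyzed for a general learner in Section II. Common payoff games and the lower bound are treated in Section III, and pattern classification in Section IV.

## II. Parallel Algorithm for a Chain of Automata

A learning agent with internal state $u\in\mathbb R^m$ selects an action, obtains a payoff, and forms an update vector $H(u,Y)$ from its observation $Y$. A whole team of PLA counts as one agent. The Euclidean and maximum norms are written $|\cdot|$ and $|\cdot|_\infty$. Two assumptions are made.

**A1)** The conditional mean of $H(u,Y)$ given the past is $\nabla F(u)$, where $F:\mathbb R^m\to[0,1]$ is the expected payoff. For some $G\ge1$, $|H|\le G$ and $\nabla F$ is $G$-Lipschitz.

**A2)** The coordinates split into $q\ge1$ blocks, and $F=F_1+\dots+F_q$ with $F_b$ depending on block $b$ only. For each block, of dimension $\ell$ say, there are $w\in\mathbb R^\ell$ and $B\ge0$ with $\ell+|w|^2+B\le M$ such that

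$$F_b(v)\ge\sup F_b-Be^{-\tau}\quad\text{whenever }\tau\ge0,\ |v-\tau w|_\infty\le\tau.\tag{1}$$

The basic case is $q=1$. Condition (1) places no restriction on $F_b$ outside one cone. The algorithm knows neither the blocks nor the cones.

Member $j$ of the module, $1\le j\le n$, starts from $u^j(0)=0$ and uses the update

$$u^j(k+1)=u^j+\lambda H(u^j,Y^j)+\lambda\kappa\,(u^{j-1}-2u^j+u^{j+1})+\lambda^{1/2}S^j,\tag{2}$$

with the right side evaluated at instant $k$. Here

- $u^0\equiv0$ and $u^{n+1}\equiv u^n$, so that one end is tied and the other is free;
- the $S^j(k)$ are independent Gaussian vectors with mean zero and covariance $\sigma^2I$, drawn independently of the current observations;
- $\sigma^2=2/\gamma$ and $\kappa=1/\gamma^2$ for a parameter $\gamma\ge1$.

The tied end replaces the bounding term of [2], [5]. With $t=k\lambda$ and independent Brownian motions $W^j$, the associated stochastic differential equation (SDE) is

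$$du^j=[\nabla F(u^j)+\kappa(u^{j-1}-2u^j+u^{j+1})]\,dt+\sigma\,dW^j.\tag{3}$$

Performance is measured by the loss per play,

$$\Delta(k)\triangleq F^*-\frac1n\sum_{j=1}^nE\,F(u^j(k)),\qquad F^*\triangleq\sup F.$$

All members count toward the loss, and no best member is selected.

### A. Analysis

Let $n\ge2$, $x=u/\sqrt\gamma$ and $\eta=\lambda/\gamma^2$. Then (2) becomes

$$x(k+1)=x(k)+\eta\,[\nabla V(x(k))+\zeta(k)]+\sqrt{2\eta}\,\xi(k),\tag{4}$$

where $\xi(k)$ is standard Gaussian, $\zeta(k)$ has conditional mean zero, $|\zeta(k)|\le2\gamma^{3/2}G\sqrt n$, and

$$V(x)=\gamma\sum_{j=1}^n\big(F(\sqrt\gamma\,x_j)-F^*\big)-\tfrac12x^TAx,\qquad x^TAx\triangleq\sum_{j=1}^n|x_j-x_{j-1}|^2,\quad x_0=0.$$

Since $|x_j|^2\le j\,x^TAx$, the symmetric matrix $A$ satisfies $n^{-2}I\le A\le4I$.

The invariant density of the rescaled SDE is proportional to $e^V$ and is a product over the blocks. One block is fixed until the end of Proposition 2. Put

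$$f(v)\triangleq\gamma\big(F_b(\sqrt\gamma\,v)-\sup F_b\big).$$

The oscillations of the $F_b$ add up to that of $F$, so $-\gamma\le f\le0$.

Let $g_s$ be the centered Gaussian density on $\mathbb R^\ell$ with covariance $sI$, let $g=g_1$, and let $[s]=\{1,\dots,s\}$. For a sequence of any length $L$ and a set $J$ of indices, define

$$\omega_J(x_1,\dots,x_L)\triangleq\prod_{j=1}^Lg(x_j-x_{j-1})\prod_{j\notin J}e^{f(x_j)}.$$

These weights increase with $J$. The invariant density of the block is $\mu=\omega_\emptyset/Z$ with $L=n$, where $Z\le1$ is the normalizing constant.

Three known facts are used.

i) A Gaussian law with inverse covariance at least $aI$, conditioned on a convex set, satisfies $\operatorname{Var}\phi\le a^{-1}E|\nabla\phi|^2$ for smooth $\phi$ [17].

ii) Adding an independent vector to a centered Gaussian vector does not increase the probability of a symmetric convex set [18].

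iii) Under a centered Gaussian law, the probability of an intersection of symmetric convex sets is at least the product of their probabilities [19].

*1) Loops in the Optimal Cone:* Define

$$\mathcal C(\tau)\triangleq\{v:\ |v-\tau'w|_\infty\le\tau'\text{ for some }\tau'\ge\tau\}.$$

For a given $s$, put $\tau_j=2\sqrt{\min(j,s-j)}$ and

$$K_s\triangleq\{(y_1,\dots,y_s):\ y_j\in\mathcal C(\tau_j)\text{ for }1\le j<s\}.$$

The last point $y_s$ is unconstrained. Let $\chi_s$ be the indicator that the first $s$ points of a sequence lie in $K_s$, and let

$$Q_s(x)\triangleq\int\chi_s(y)\,g(y_1)g(y_2-y_1)\cdots g(x-y_s)\,dy,$$

with $\chi_0=1$ and $Q_0=g$. Finally, put $\Lambda=2^{\ell/2}(n+1)^{5\ell/2+6|w|^2}$. Since $n+1\le n^{1.6}$,

$$2^{\ell/2}e^B\Lambda\le n^{10M}.\tag{5}$$

*Lemma 1:* For $0\le s\le n+1$:

a) $K_s$ is convex and $\chi_{s+1}\le\chi_s$;

b) $\sum_{j<s}f(y_j)\ge-B$ on $K_s$;

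c) $Q_s(x)\ge g(x)/\Lambda$ for all $x$.

*Proof:* The set $\mathcal C(\tau)$ is the projection of a convex set of pairs $(v,\tau')$, and it shrinks as $\tau$ grows. Each $\tau_j$ is nondecreasing in $s$. This proves a).

By (1), $f\ge-\gamma Be^{-\sqrt\gamma\,\tau}$ on $\mathcal C(\tau)$. The sum in b) is therefore at least $-2\gamma B\int_0^\infty e^{-2\sqrt{\gamma z}}dz=-B$.

For c), take $s\ge1$. Let $R_j$ be the standard Gaussian random walk in $\mathbb R^\ell$, and let $\bar R_j=R_j-(j/s)R_s$ be its bridge, which is independent of $R_s$. The inequality $|x-v|^2\le2|x|^2+2|v|^2$ gives $g_2(x-v)\ge2^{-\ell/2}g(x)g(v)/g(0)$. Hence

$$Q_s(x)=E[\chi_s(R)\,g_2(x-R_{s-1})]\ge2^{-\ell/2}g(x)\frac{g_s(0)}{g(0)}\Pr\{\bar R\in K_s\},\tag{6}$$

and $g_s(0)/g(0)=s^{-\ell/2}$. The probability equals one for $s=1$, so let $s\ge2$.

Let $D$ be the symmetric set $\{|y_j|_\infty\le\tau_j,\ 1\le j<s\}$. Fix a coordinate and an integer $i\ge0$ with $2^i\le s/2$. Consider the event that this coordinate of $\bar R_j$ has modulus at most $2\cdot2^{i/2}$ for all $j\le2^{i+1}$. Its probability is at least $1/2$, by ii) and Kolmogorov's maximal inequality. The same holds for the time reversed bridge. There are $2\ell\lfloor\log_2s\rfloor$ such events, and together they imply $\bar R\in D$. By iii),

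$$\Pr\{\bar R\in D\}\ge s^{-2\ell}.$$

The translate of $D$ by $(\tau_jw)_j$ lies in $K_s$. The bridge density is proportional to $\exp(-\frac12\sum|y_j-y_{j-1}|^2)$. Under the translation, the cross term in this exponent has mean zero on $D$, by symmetry. Jensen's inequality then gives

$$\Pr\{\bar R\in K_s\}\ge s^{-2\ell}\exp\Big(-\tfrac12|w|^2\sum_{j=1}^s(\tau_j-\tau_{j-1})^2\Big).$$

The sum is at most $8\sum_{j\le s/2}1/j\le8\log_2s$. The probability is thus at least $s^{-2\ell-6|w|^2}$, and (6) gives c). □

*Proposition 1:* $E_\mu\sum_jf(x_j)\ge-10M\ln n$.

*Proof:* Lemma 1 with $s=n+1$ and (5) give $Z\ge e^{-B}\int Q_{n+1}\ge n^{-10M}$. The relative entropy of $\mu$ with respect to the law of the random walk is $E_\mu\sum_jf(x_j)-\ln Z$, and it is nonnegative. □

*2) Speed of Convergence:* Proposition 1 shows that accuracy is controlled by the product $\gamma n$. The next result shows that only $\gamma$ enters the relaxation time exponentially.

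*Proposition 2:* For every bounded smooth $\phi$,

$$\operatorname{Var}_\mu\phi\le4e^{3\gamma}n^{10M+6}\,E_\mu|\nabla\phi|^2.$$

*Proof:* Write $\mathcal E=E_\mu|\nabla\phi|^2$ and $\Gamma=e^{3\gamma}n^{10M}$, and let $\|\cdot\|$ be the $L^2$ norm of a random variable. A sample from $\mu$ will be pushed off the free end by a growing loop, through a sequence of moves each of which changes $\phi$ little.

*Step 1: One move.* Let $0\le s<n$, and let $J\subset[n]$ have at most two elements outside $[s]$. On sequences of length $n$, define

$$\rho_{s,J}\triangleq2^{\ell/2}\Lambda Z^{-1}\chi_s\,\omega_{[s]\cup J}.$$

By Lemma 1b), omitting the factors $e^f$ at the indices below $s$ increases the weight by at most $e^B$. At most three further factors are omitted, each costing at most $e^\gamma$. So (5) gives $\rho_{s,J}\le\Gamma\mu$.

Given the points outside $J$, the density $\rho_{s,J}$ is proportional to a Gaussian density restricted to a convex set. Its inverse covariance is a principal submatrix of $A$, and so is at least $n^{-2}I$. Let $\bar\phi$ be the corresponding conditional mean of $\phi$. It depends only on the points outside $J$. If a random sequence $U$ has density at most $\rho_{s,J}$, then by i),

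$$\|\phi(U)-\bar\phi(U)\|^2\le n^2\int|\nabla\phi|^2\rho_{s,J}\le n^2\Gamma\mathcal E.\tag{7}$$

Call $(U,U')$ an $(s,J)$-move if the two sequences agree outside $J$ and each has density at most $\rho_{s,J}$. For such a pair $\bar\phi(U)=\bar\phi(U')$, and therefore

$$\|\phi(U)-\phi(U')\|\le2n\sqrt{\Gamma\mathcal E}.\tag{8}$$

*Step 2: Inserting a loop.* Let $X\sim\mu$. Since $f\le0$, the first $L$ points of $X$ have density at most $\omega_\emptyset/Z$. Given $X$, draw a sequence $\Xi^s$ of $s$ points with density

$$\chi_s(y)\,g(y_1)g(y_2-y_1)\cdots g(X_1-y_s)/Q_s(X_1).$$

For $s=0$ the sequence is empty. By Lemma 1c), for every $1\le L\le n$,

$$(\Xi^s,X_1,\dots,X_L)\ \text{ has density at most }\ \Lambda Z^{-1}\chi_s\,\omega_{[s]}.\tag{9}$$

Put $U^s=(\Xi^s,X_1,\dots,X_{n-s})$ for $0\le s<n$. Thus $U^0=X$.

*Step 3: Sliding by one place.* Fix $s\le n-2$ and let $L=n-s$. Let $X_0$ denote the last point of $\Xi^s$, or $0$ if $s=0$. For $0\le i\le L-2$, draw a point $X_{i+1/2}$ with density

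$$z\mapsto g(z-X_i)\,g(X_{i+1}-z)/g_2(X_{i+1}-X_i),$$

and put

$$U^{s,i}=(\Xi^s,X_1,\dots,X_i,X_{i+1/2},X_{i+1},\dots,X_{L-1}).$$

Also put $U^{s,L-1}=U^s$. The inserted point has index $s+i+1$. Since $g/g_2\le2^{\ell/2}$, (9) shows that $U^{s,i}$ has density at most $\rho_{s,\{s+i+1\}}$. This holds for $i=L-1$ as well.

Consequently $(U^{s,i},U^{s,i-1})$ is an $(s,\{s+i,s+i+1\})$-move for $1\le i\le L-1$. Further, $U^{s,0}$ and $U^{s+1}$ agree outside $[s+1]$. By (9) and $\chi_{s+1}\le\chi_s$, they form an $(s,[s+1])$-move. So $n-s$ moves lead from $U^s$ to $U^{s+1}$.

*Step 4: Summation.* Fewer than $n^2$ moves lead from $X$ to $U^{n-1}$. Apply (7) to $U^{n-1}$ with $s=n-1$ and $J=[n]$. In this case $\bar\phi$ is a constant. Together with (8), this gives $\|\phi(X)-\bar\phi\|\le2n^3\sqrt{\Gamma\mathcal E}$, and the result follows on squaring. □

*3) ε-Optimality:* The two propositions are now transferred to the algorithm itself.

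*Theorem 1:* There is an absolute constant $C$ with the following property. Assume A1 and A2, let $n\ge2$ and $\gamma\ge1$, and put $\Theta=e^\gamma n^MqG$. If $0<\lambda\le\Theta^{-C}$, then algorithm (2) satisfies

$$\Delta(k)\le\frac{11\,qM\ln n}{\gamma n}\qquad\text{for all }k\ge\Theta^C\lambda^{-1}\ln(1/\lambda).$$

The loss of SDE (3) satisfies the same bound for all $t\ge\Theta^C$.

*Proof:* Now let $\mu$ be the product of the block densities. Poincaré inequalities pass to products with the same constant [20], so Proposition 2 holds for $\mu$. By Proposition 1, the loss under $\mu$ is at most $10qM\ln n/(\gamma n)$. Put $\delta=1/(10\gamma n)$. It suffices to come within $6\delta$ of $\mu$ in total variation.

Below, $P$ denotes a power of $\Theta$ whose exponent may change from place to place but is absolute and independent of $C$. The quantities $nm$, $1/\delta$ and $|\zeta|$, the Lipschitz constant $4+\gamma^2G$ of $\nabla V$, and the Poincaré constant are all at most $P$.

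*Moments.* Equation (4) has the form
$$x(k+1)=(I-\eta A)x(k)+\eta v(k)+\sqrt{2\eta}\,\xi(k),\qquad|v(k)|\le P.$$
As $\eta\le1/4$, the norm of $I-\eta A$ is at most $1-\eta/n^2$. Summing the bounded and Gaussian terms separately gives

$$\|x(k)\|\le\|x(0)\|+n^2P+n\sqrt{2nm}.\tag{10}$$

The same bound holds for the Euler scheme, which is (4) with $\zeta=0$.

*Mixing of the diffusion.* Let $\nu$ be the law of $x(k')$ for any $k'\ge1$. Its density is at most $(4\pi\eta)^{-nm/2}$, whereas $\mu(x)\ge(2\pi)^{-nm/2}e^{-2|x|^2-\gamma n}$. By (10), some ball $|x|\le P$ has $\nu$-probability at least $1-\delta$. Let $\nu'$ be $\nu$ conditioned on this ball. Then $\ln(\nu'/\mu)\le P\ln(1/\lambda)$.

Under the diffusion $dx=\nabla V\,dt+\sqrt2\,dW$, the Poincaré inequality makes the chi-square divergence from $\mu$ decay at least as fast as $e^{-2t/P}$ [20]. Hence there is $T=P\ln(1/\lambda)$ such that the diffusion started from $\nu$ is within $2\delta$ of $\mu$ from time $T$ on. Put $k_0=\lceil T/\eta\rceil$.

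*Comparison.* Run the algorithm, the Euler scheme and the diffusion for at most $k_0+1$ steps of length $\eta$, from a common law with second moment at most $P$.

Given the past, a step of the algorithm is a mixture of translates of the Gaussian Euler step. Let $\zeta'$ be a conditionally independent copy of $\zeta$. A Gaussian integration shows that one plus the chi-square divergence between the two steps equals $E\exp(\eta\,\zeta^T\zeta'/2)$. The exponent has mean zero and modulus at most $P\eta$. By Hoeffding's lemma, the relative entropy is at most $P\eta^2$ per step, and so at most $P\eta T$ in all.

Let $\tilde x_t$ be the Euler scheme, interpolated with its drift frozen during each step. By Girsanov's theorem, as in [4], [21], its relative entropy with respect to the diffusion is at most

$$\frac14\int_0^{(k_0+1)\eta}E\big|\nabla V(\tilde x_t)-\nabla V(\tilde x_{\eta\lfloor t/\eta\rfloor})\big|^2dt\le P\eta T,$$

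where (10) and the Lipschitz bound have been used.

Now $P\eta T\le P\sqrt\lambda\le\delta^2$ if $C$ is large. By Pinsker's inequality, the algorithm and the diffusion are within $2\delta$ of each other.

*Conclusion.* For $k>k_0$, take $k'=k-k_0$. The law of $x(k)$ is then within $4\delta$ of $\mu$. Since $k_0+1\le P\lambda^{-1}\ln(1/\lambda)$, the first assertion follows.

For the second, take $\lambda=\Theta^{-C}$ and compare $k_0+1$ steps from the origin. The rescaled solution of (3) is within $6\delta$ of $\mu$ at $t=(k_0+1)\lambda$, which is at most $\Theta^C$ for large $C$. This distance does not increase afterward. □

*Remark 1:* Bound (10) does not depend on the payoffs. If the environment changes to another with the same $q$, $M$ and $G$, Theorem 1 holds with $k$ counted from the change. No restart is needed.

### B. Implementation

At each instant a processor reads three states and writes only its own. The time per instant on an exclusive read, exclusive write machine therefore does not grow with $n$. The price is a memory of $nm$ numbers, against $m$ for a common state.

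## III. Common Payoff Games

Player $i$, $1\le i\le N$, has $r_i\ge2$ actions. Its state variables are $u_{ia}$, $1\le a<r_i$, and $u_{ir_i}\equiv0$. It selects the action $\alpha_i=a$ with probability

$$p_{ia}=e^{u_{ia}}\Big/\sum_{a'}e^{u_{ia'}},$$

independently of the other players. All players obtain a payoff $\beta\in[0,1]$ with unknown mean $d(\alpha_1,\dots,\alpha_N)$. The PLA update vector is

$$H_{ia}=\beta\,(I\{\alpha_i=a\}-p_{ia}).$$

As in [5], there are $n$ plays at each instant, and play $j$ involves the $j$th member of every player's module. Under (2), an automaton uses its own action, the payoff of its play, and the states of its neighbors in the same module. Different players exchange nothing. Here $m=\sum_i(r_i-1)$ and $F^*=\max d$.

### A. Convergence to the Global Optimum

*Lemma 2:* Suppose that the players split into $q$ groups, each with at most $\ell$ state variables, and that $d$ is a sum of functions of the separate groups. Then A1 and A2 hold with $G=m$ and $M=6\ell$. Every game has this form with $q=1$ and $\ell=m$.

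*Proof:* The vector $z=(I\{\alpha_i=a\}-p_{ia})$ is the gradient of the log probability of the play. Hence $E[\beta z]=\nabla F$ and $|H|\le\sqrt m$. The Hessian of $F$ is $E[\beta zz^T]-F\operatorname{Cov}z$. Both terms lie between $0$ and $\operatorname{Cov}z\le I$, so its norm is at most one.

In each group fix an optimal combination $a^*$. Set $w_{ia}=2$ if $a=a_i^*$, and $w_{ia}=-2$ otherwise. If $|v-\tau w|_\infty\le\tau$, then $v_{ia_i^*}-v_{ia}\ge\tau$ for every $a\ne a_i^*$. The group thus plays $a^*$ with probability at least $1-\ell e^{-\tau}$. So (1) holds with $B=\ell$ and $|w|^2\le4\ell$. □

*Theorem 2:* There is an absolute constant $C'$ with the following property. Given $m$, $n\ge2$ and $\varepsilon\in(0,1)$, the parameters $\gamma$ and $\lambda$ can be chosen so that, in every common payoff game with $m$ state variables,

$$\Delta(k)\le\varepsilon\qquad\text{for all }k\ge\exp\Big(C'm\Big(1+\frac1{n\varepsilon}\Big)\ln n\Big).$$

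The same holds for SDE (3), with $t$ in place of $k$. For $n=\lceil1/\varepsilon\rceil$, the threshold is at most $\lceil1/\varepsilon\rceil^{2C'm}$.

*Proof:* Apply Theorem 1 with $\gamma=\max\{1,66m\ln n/(n\varepsilon)\}$ and $\lambda=\Theta^{-C}$. The loss is at most $\varepsilon$ for $k\ge\Theta^{3C}$, and $\Theta=e^\gamma n^{6m}m$. □

*Corollary 1:* For the games of Lemma 2 and $\varepsilon\in(0,1)$, a chain of $n=\lceil N/\varepsilon\rceil$ members has loss at most $\varepsilon$ after $n^{O(\ell)}$ instants. Its parameters depend only on $N$, $\ell$ and $\varepsilon$.

*Proof:* Take $\gamma=66\ell\ln n$. The bound of Theorem 1 is $q/n\le\varepsilon$. Since $q\le N$ and $m\le N\ell$, one has $\Theta\le n^{75\ell}$, and $\lambda=n^{-75C\ell}$ may be used. □

### B. Limits of Parallel Operation

Consider any network of $n\ge1$ members governed by

$$du^j=\Big[\nabla F(u^j)+h_j'(u^j)+\sum_l\kappa_{jl}(u^l-u^j)\Big]dt+\sigma\,dW^j,\qquad u^j(0)=0.\tag{11}$$

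Here $\sigma>0$ is constant and $\kappa_{jl}=\kappa_{lj}\ge0$. Each bounding function $h_j$ is concave, has a maximum at zero, and has a locally Lipschitz derivative, applied coordinatewise. With $\gamma=2/\sigma^2$, the invariant density is proportional to

$$\exp\Big(\gamma\Big[\sum_jF(u^j)+\sum_{j,i}h_j(u_i^j)-\frac12\sum_{j<l}\kappa_{jl}|u^j-u^l|^2\Big]\Big).\tag{12}$$

It is assumed to be integrable, a condition that does not depend on the game. The law of (11) then converges to it. This class contains both the chain and the sequential PLA.

*Theorem 3:* Let $0<\varepsilon\le1/40$. Suppose that, in every game with three players and two actions each, the loss of (11) is at most $\varepsilon$ for all $t\ge T$. Then, with $c=1/24000$,

$$T\ge\frac{c}{n^2\varepsilon}\exp\Big(\frac{c}{n\varepsilon}\Big).$$

*Proof:* Let the expected payoff be $0.8$, $0.4$, $0$ or $0.8+\theta$ when $0$, $1$, $2$ or $3$ players choose their first action. If $p_i$ is the probability of that action, then

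$$F=0.8-0.4(p_1+p_2+p_3)+(1.2+\theta)p_1p_2p_3.$$

The two games $\theta=\pm4\varepsilon$ are used. Let $\Pi$ be the average of $p_1p_2p_3$ over the members.

First, the noise must be small. The losses in the two games are at least $4\varepsilon E(1-\Pi)$ and $4\varepsilon E\Pi$, respectively. So the invariant means of $\Pi$ are at least $3/4$ and at most $1/4$. By (12), the ratio of the invariant densities is at most $e^{8\varepsilon\gamma n}$. Thus $e^{8\varepsilon\gamma n}\ge3$, and

$$\gamma\ge1/(8n\varepsilon).\tag{13}$$

Next, small noise makes the escape slow. Take $\theta=4\varepsilon\le0.1$, and let $T_e$ be the first time at which some coordinate of some member reaches $0.1$. Before $T_e$ every $p_i$ is at most $0.525$, so $\Pi\le0.15$. The loss at time $T$ is at least $3.4\varepsilon\Pr\{T_e>T\}$. Hence $\Pr\{T_e\le T\}\ge0.7$.

Before $T_e$, any coordinate $u_i\in[0,0.1]$ satisfies

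$$\partial F/\partial u_i\le p_i(1-p_i)(-0.4+1.3\cdot0.525^2)\le-0.01.$$

Put $a=\gamma/100$. Let $\psi(z)=e^{az}-1-az$ for $z\ge0$ and $\psi(z)=0$ otherwise, and let $\Psi=\sum_{j,i}\psi(u_i^j)$. Itô's formula applies because $\psi'$ is locally Lipschitz. The contributions to the drift of $\Psi$ before $T_e$ are as follows.

- The averaging terms contribute $-\sum_i\sum_{j<l}\kappa_{jl}(\psi'(u_i^j)-\psi'(u_i^l))(u_i^j-u_i^l)$, which is nonpositive by convexity.
- The bounding terms are nonpositive, since $\psi'h_j'\le0$.
- The remaining terms vanish for a negative coordinate, and are at most $\psi''/\gamma-0.01\psi'=0.01a$ for a positive one.

Stopping at $\min(T,T_e)$ gives $0.7\,\psi(0.1)\le0.03\,naT$. Put $y=a/10$. The inequality $e^y-1-y\ge\frac12y^2e^{y/3}$ then yields $T\ge(y/n)e^{y/3}$. By (13), $y\ge1/(8000n\varepsilon)$. □

*Remark 2:* Take one state variable per player, as in the PLA example of [5]. On the time scale $k\lambda$, the SDE of the module with a common state [5, eq. (22)] is that of a single member. Theorem 3 applies with $n=1$. For $\lambda\le1$, this model therefore needs $\exp(\Omega(1/\varepsilon))$ instants at every module size. The chain needs only polynomially many plays in total.

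*Remark 3:* Let $T_n(\varepsilon)$ be the infimum of the times $T$ in Theorem 3 over all networks (11) of size $n$. For each $n\ge2$, Theorems 2 and 3 give

$$\frac cn\le\liminf_{\varepsilon\to0}\varepsilon\ln T_n(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon\ln T_n(\varepsilon)\le\frac{3C'\ln n}{n}.$$

No network in this class improves on the exponent of the chain by more than a factor $O(\ln n)$.

*Remark 4:* Theorem 3 concerns the diffusion model with constant noise. It makes no assertion about decreasing noise schedules or about the discrete algorithm with large steps.

## IV. Pattern Classification Example

A network whose weights are chosen from finite sets is a common payoff game, so Theorem 2 applies when the weights are chosen by PLA. Theorem 1 also covers real weights.

Consider a feedforward network of $N$ stochastic binary units. The input $z_i\in[-1,1]^{m_i}$ of unit $i$ consists of the constant $1$, features of the pattern, and outputs of earlier units. The unit outputs $\alpha_i=1$ with probability $p_i=1/(1+e^{-u_i^Tz_i})$, and $0$ otherwise. Its update vector is $H_i=\beta(\alpha_i-p_i)z_i$ [22]. Patterns are drawn independently over time from a fixed distribution on a finite set. The law of $\beta\in[0,1]$ may depend arbitrarily on the pattern and the outputs, which allows noisy classification of the samples.

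Call a weight vector *regular* if, in the deterministic threshold network with these weights, no unit has zero activation on any pattern. Regular vectors produce finitely many tables of outputs. Let $d^*$ be the largest expected payoff among them.

*Corollary 2:* There is a constant $M$, depending only on the architecture and the pattern set, with the following property. For every $\varepsilon\in(0,1)$, a chain of $n=\lceil1/\varepsilon\rceil$ networks with suitable $\gamma$ and $\lambda$ has expected payoff per play at least $d^*-\varepsilon$ after $n^{O(M)}$ instants. The parameters and the bound do not depend on the pattern distribution or the payoff law.

*Proof:* Let $m=\sum_i m_i$. The log probability of the outputs has gradient of norm at most $\sqrt m$ and Hessian of norm at most $m/4$. So A1 holds with $G=2m$.

A stochastic unit is a threshold unit with logistic noise added to its bias. The perturbed weights are regular with probability one, so $F\le d^*$.

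For each table choose a regular vector that produces it, scaled so that every activation of unit $i$ has modulus at least $m_i+1$. Let $w$ be the vector chosen for an optimal table, and let $|u-\tau w|_\infty\le\tau$. As long as the earlier units agree with the table, the activation of unit $i$ has the correct sign and modulus at least $\tau$. Hence $F(u)\ge d^*-Ne^{-\tau}$, and $F^*=d^*$.

Thus A2 holds with $q=1$ and $M=m+N+\max|w|^2$, the maximum being over the chosen vectors. Apply Theorem 1 with $\gamma=11M\ln n$ and $\lambda=\Theta^{-C}$. □

## V. Conclusion

A chain of PLA with linear averaging was shown to be globally ε-optimal in time polynomial in $1/\varepsilon$, in every common payoff game of a fixed size. In the diffusion model with constant noise, a module with a common state needs exponential time, and the chain attains the best exponent for $n$ linearly averaging members up to a logarithmic factor. The constants in the bounds are large, and no claim is made about performance at practical values of ε. It remains open whether the degree of the polynomial can be made independent of the game size, whether the tied end is necessary, and whether the lower bound extends to decreasing noise.
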